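\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}
\title{Distributed Kernel Regression: How Much Can an Agent Learn from Its Messages?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The collaborative training algorithm of Predd, Kulkarni and Poor confines an agent with $k$ examples to a $k$-dimensional space of estimates. This paper determines how far that limit can be lifted when the agent processes the messages it receives. Suppose that the algorithm runs for $T$ cycles with $b$ bits of precision, and that no example is held by more than $\Delta$ agents. For every kernel and every ensemble, the agent learns only $O(k\Delta b\log T)$ degrees of freedom, even if it sends arbitrary messages itself. An explicit ensemble attains this order with the algorithm unchanged. The two bounds give the exact rate of the optimal risk for Mat\'ern kernels. For the Gaussian kernel, with bounded $\Delta$, polynomially many cycles and logarithmically many bits, an agent holding one example can learn at a nearly parametric rate in dimensions one and two, and at no polynomial rate in higher dimensions.
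\end{abstract}

\section{Introduction}
This paper concerns the limits of \emph{collaborative training}, the algorithm for distributed kernel regression introduced by Predd, Kulkarni and Poor \cite{PKP06}. Its agents may be sensors, or owners of overlapping databases. They take turns fitting local estimates, and they communicate only by overwriting the labels of shared examples. By Theorem 4 of \cite{PKP06}, an agent holding $k$ of the $n$ examples ends with an estimate in the span of $k$ kernel functions. By Theorem 5 there, the estimate equals the centralized one if the shared examples span the agents' function spaces. Small agents cannot meet this condition for a Gaussian or Mat\'ern kernel, and \cite{PKP06} regards the size of the local database as a fundamental limit on accuracy. Both theorems, however, describe the final iterate. During $T$ cycles the agent reads $kT$ numbers. How much better can it do by using all of them?

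We answer this question up to constant factors. Let messages have $b$ bits of precision, and let each example be held by at most $\Delta$ agents. Then the role of $k$ passes to
\begin{equation}\label{q}
q=k\,\Delta\,b\,\log T .
\end{equation}
For instance, take a Mat\'ern kernel of Sobolev order $s$ on $[0,1]^d$. Over a wide range of the parameters, the best risk that any ensemble can offer the agent is of order
\[
q^{-2s/d}+n^{-2s/(2s+d)} .
\]
The factor $\log T$ is caused by the fixed order in which the agents train. If the order may change between cycles, the agent can recover about $kT$ degrees of freedom.

\subsection{Related Work}
Collaborative training was developed in \cite{PKP05,PKP06,PKP09}. Exchanging predictions is now studied under the name of distillation. Reference \cite{AK} analyzes it through alternating projections, and \cite{PHH} obtains nearly minimax rates with a number of public inputs that grows as a power of $n$. These works analyze particular estimators. They do not bound what can be inferred from the messages.

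The idea of decoding the history of a linear iteration appears in work on distributed function calculation \cite{SH} and in attacks on gossip averaging \cite{ECB}. There, recovery is decided by the rank of an observability matrix, in exact arithmetic. Reference \cite{leak} bounds leakage in decentralized learning through mutual information, and \cite{query} reconstructs training data by querying a kernel model at many inputs.

Our proofs borrow several ideas. It is known that the numerical rank of Gramians and related matrices can be bounded by a product of two logarithms \cite{Penzl,BT}. The numerical range of a product of projections was placed in a Stolz domain in \cite{DD}, and the domain was refined in \cite{BS}. Their angles depend on the number of projections or on the angles between the subspaces, whereas Lemma \ref{ritt} depends only on $\Delta$. Geometrically spaced decay rates are a classical device in Laplace inversion \cite{OSPP}, and interpolation by Blaschke products is standard \cite{Garnett}. The rings in our construction resemble the slow instance of cyclic coordinate descent in \cite{SY}. To our knowledge, neither the risk bound in terms of (\ref{q}) nor an ensemble attaining it has appeared before.

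\subsection{Organization}
Section II fixes notation and recalls the algorithm. Section III describes the model, states the bounds on the risk, and proves first the lower and then the upper bound. Section IV discusses their scope.

\section{Preliminaries}
\subsection{Nonparametric Regression with Kernels}
Let $\mathcal X$ be a compact metric space with a probability measure $P_X$. Let $K$ be a continuous positive semi-definite kernel with $K(x,x)\le1$ and reproducing kernel Hilbert space $\HK$. The inputs $x_1,\dots,x_n$ are independent with law $P_X$. The labels are $y_j=f(x_j)+\xi_j$, where $\|f\|_{\HK}\le1$ and the $\xi_j$ are independent standard normal variables. The risk of an estimate $\hat f$ is $\sup_f\E\|\hat f-f\|^2_{L^2(P_X)}$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the integral operator of $K$, with $L^2$-orthonormal eigenfunctions $\phi_h$. Then $\|\sum\theta_h\phi_h\|_{\HK}^2=\sum\theta_h^2/\mu_h$. Every $f$ in the unit ball is within squared $L^2$ distance $\mu_{D+1}$ of the span of $\phi_1,\dots,\phi_D$.

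\begin{defn}
The pair $(K,P_X)$ is \emph{admissible} if $P_X$ has no atoms, $K$ is strictly positive definite, $K(x,x)=1$, and $K\ge\kappa$ everywhere for some $\kappa>0$.
\end{defn}

Gaussian and Mat\'ern kernels on $[0,1]^d$ are admissible with the uniform measure. For a Mat\'ern kernel, $\HK$ is a Sobolev space $H^s$ with $s>d/2$ \cite{Wendland}, and we use three standard facts. First, $\mu_h\asymp h^{-2s/d}$. Second, piecewise polynomials of degree less than $s$ on $L^d$ equal cubes approximate the unit ball with $L^2$ error $O(L^{-s})$ \cite{DS}. Third, every estimate based on the whole database has risk at least of order $n^{-2s/(2s+d)}$ \cite{YB}.

Logarithms are natural. The positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, depend at most on $(K,P_X)$.

\subsection{Collaborative Training}
An \emph{ensemble} consists of index sets $S_1,\dots,S_m\subseteq\{1,\dots,n\}$ and weights $\lambda_i>0$. Its \emph{degree} is the largest number of sets that contain one example. The algorithm starts from $\z=\y$ and $f_i=0$. In each \emph{cycle}, agents $1,\dots,m$ take one turn each, in that order. Agent $i$ replaces $f_i$ by
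\begin{equation}\label{update}
\arg\min_{g\in\HK}\ \sum_{j\in S_i}(g(x_j)-z_j)^2+\lambda_i\|g-f_i\|_{\HK}^2
\end{equation}
and then writes $z_j\leftarrow f_i(x_j)$ for $j\in S_i$. Give the state $\vv=(\z,f_1,\dots,f_m)$ the squared norm $\|\z\|^2+\sum_i\lambda_i\|f_i\|_{\HK}^2$. A turn is then the orthogonal projection $P_i$ onto the subspace where $f_i(x_j)=z_j$ for all $j\in S_i$ \cite{PKP06}.

We also need the turn in coordinates. The optimality condition for (\ref{update}) is
\[
\lambda_i(f_i^{\rm new}-f_i)=\sum_{j\in S_i}(z_j-z_j^{\rm new})K(\cdot,x_j).
\]
Hence at all times $f_i=\lambda_i^{-1}\sum_j\alpha_{ij}K(\cdot,x_j)$ and $\z=\y-\sum_i\alpha_i$, for vectors $\alpha_i$ supported on $S_i$. A turn of agent $i$ preserves $\mathbf u=(\z+\alpha_i)|_{S_i}$ and ends with
\begin{equation}\label{dual}
\alpha_i=R_i\mathbf u,\qquad \z|_{S_i}=(I-R_i)\mathbf u,\qquad R_i=\lambda_i(K_i+\lambda_iI)^{-1},
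\end{equation}
where $K_i$ is the Gram matrix of $S_i$.

\subsection{The Numerical Range}
The numerical range of an operator $M$ is $W(M)=\{\langle M\vv,\vv\rangle:\|\vv\|=1\}$.

\begin{thm}[Crouzeix and Palencia \cite{CP}]\label{cp}
For every bounded operator $M$ on a complex Hilbert space and every polynomial $p$, $\|p(M)\|\le(1+\sqrt2)\sup_{W(M)}|p|$.
\end{thm}

\section{Learning from the Messages}
\subsection{The Model}
We single out one agent $o$, the \emph{observer}. The ensemble and its order may depend on the inputs, but not on the labels. The observer knows the inputs, the ensemble and its own labels. It records what it reads during $T$ cycles and then forms any estimate it likes. In exact arithmetic this record can contain everything.

\begin{example}\label{ex}
Let two agents with weight $\lambda$ each hold the whole database. Let the Gram matrix have distinct eigenvalues $\sigma_j>0$ and orthonormal eigenvectors $\mathbf e_j$. In the direction $\mathbf e_j$, a turn acts by $f_i\leftarrow(1-a)f_i+az$ and $z\leftarrow f_i$, with $a=\sigma_j/(\sigma_j+\lambda)$. If $z=1$ initially, induction gives the values after cycle $t\ge1$:
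\begin{equation}\label{two}
f_1(t)=a\,\frac{1+(1-a)^{2t-1}}{2-a},\qquad f_2(t)=a\,\frac{1-(1-a)^{2t}}{2-a}.
\end{equation}
Suppose that no eigenvector vanishes at example $p$. By the Vandermonde determinant, the values of $z_p$ after cycles $1,\dots,n$ determine $\y$. By (\ref{dual}) and continuity, this remains true if an observer with $S_o=\{p\}$ and a small enough weight trains last. That observer holds one example and can compute the centralized estimate.
\end{example}

Precision must therefore be part of the model. We assume that whenever an agent reads a variable $z_j$, an independent error uniform on $[-2^{-b},2^{-b}]$ is added, where $b$ is a positive integer. This is the usual additive model of rounding.

All agents other than $o$ apply (\ref{update}) to what they read. An \emph{obedient} observer does the same. An \emph{unrestricted} observer overwrites $(z_j)_{j\in S_o}$ with any values, chosen adaptively and possibly at random. Consider all ensembles of degree at most $\Delta$ with $|S_o|\le k$. Let $\overline R$ be the infimum of the risk over these ensembles and obedient observers. Let $\underline R\le\overline R$ be the infimum when unrestricted observers are allowed.

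\subsection{The Optimal Risk}
Recall that $q=k\Delta b\log T$.

\begin{thm}\label{lower}
There is an absolute constant $C$ such that, for every $(K,P_X)$, all $n,T\ge2$ and all $b\ge\log_2(nT)$,
\[
\underline R\ \ge\ \tfrac14\,\mu_{\lceil Cq\rceil}.
\]
\end{thm}

The upper bound holds in the range
\begin{equation}\label{range}
\Delta\ge3,\qquad n\ge4k,\qquad T\ge(\Delta b)^8,\qquad b\ge C_0\log(nT),
\end{equation}
where $C_0$ is a sufficiently large constant depending on $(K,P_X)$. For bounded $\Delta$, this allows $b$ of order $\log n$, with $T$ anywhere from a power of $\log n$ to a power of $n$.

\begin{thm}\label{upper}
Let $(K,P_X)$ be admissible and assume (\ref{range}). Then
\[
\overline R\ \le\ \mu_{\lceil cq\rceil}+Cq^2/n .
\]
For a Mat\'ern kernel of Sobolev order $s$ on $[0,1]^d$ with uniform inputs,
\[
\underline R\ \asymp\ \overline R\ \asymp\ q^{-2s/d}+n^{-2s/(2s+d)} .
\]
\end{thm}

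Thus the dimension $k$ in Theorem 4 of \cite{PKP06} can be multiplied by a factor of order $\Delta b\log T$, and by no more. For Mat\'ern kernels, an observer that disobeys the algorithm gains at most a constant factor in the optimal risk. For the Gaussian kernel, the bounds produce a threshold in the dimension.

\begin{cor}
Let $K(x,x')=\exp(-\|x-x'\|^2)$ on $[0,1]^d$, with uniform inputs. Fix $k\ge1$, $\Delta\ge3$ and $\gamma>0$, and take $T=\lceil n^\gamma\rceil$ and $b=\lceil C_0\log(nT)\rceil$. As $n\to\infty$,
\[
\overline R=O\big((\log n)^4/n\big)\ \text{ if } d\le2,\qquad \underline R\ge n^{-o(1)}\ \text{ if } d\ge3 .
\]
\end{cor}
\begin{IEEEproof}
The functions $(2^{|\alpha|}/\alpha!)^{1/2}x^\alpha e^{-\|x\|^2}$ form an orthonormal basis of $\HK$ \cite{SHS}. Let $V_p$ be spanned by those with $|\alpha|\le p$, so that $\dim V_p\asymp p^d$. A unit vector $f\perp V_p$ satisfies $f(x)^2\le\sum_{h>p}(2d)^h/h!$. For $f\in V_p$ we have $\|f\|_{\HK}^2\le p!\,C^p\|f\|_{L^2}^2$. Indeed, expansion in Legendre polynomials bounds the coefficients of a polynomial of degree $p$ by $C^p$ times its $L^2$ norm.

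The min--max principle now gives $\log(1/\mu_h)\asymp h^{1/d}\log h$ for large $h$. Since $q\asymp(\log n)^2$, the eigenvalues in Theorems \ref{lower} and \ref{upper} are $\exp(-\Theta((\log n)^{2/d}\log\log n))$. This is $o(1/n)$ for $d\le2$ and $n^{-o(1)}$ for $d\ge3$.
\end{IEEEproof}

\subsection{A Lower Bound for Every Ensemble}
The reason for Theorem \ref{lower} is that late messages vary slowly, at a speed controlled by $\Delta$ alone. In this subsection, delete $f_o$ from the state and let $P_o$ set $z_j=0$ for $j\in S_o$. This map is again an orthogonal projection. Put $M=P_m\cdots P_1$.

\begin{lem}\label{ritt}
For all integers $h,t\ge1$, $\ \|(I-M)^hM^t\|\le3\,h!\,((\Delta+1)/t)^h$.
\end{lem}
\begin{IEEEproof}
Complexify the state space and take a unit vector $\vv_0$. Put $\vv_i=P_i\vv_{i-1}$, $\dd_i=\vv_{i-1}-\vv_i$ and $\zeta=\langle M\vv_0,\vv_0\rangle$. Since $\dd_i\perp\vv_i$ and $\vv_0=\vv_i+\sum_{l\le i}\dd_l$,
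\[
1-\zeta=\sum_i\|\dd_i\|^2+\sum_{l<i}\langle\dd_i,\dd_l\rangle,\qquad
\sum_i\|\dd_i\|^2=1-\|\vv_m\|^2\le1-|\zeta|^2 .
\]
The vector $\dd_i$ is supported on $f_i$ and on the variables $z_j$ with $j\in S_i$. Write $d_{ij}$ for its $z_j$ coordinate. Only these coordinates enter the cross terms, and for each $j$ at most $\Delta$ of them are nonzero. Therefore
\[
\Big|\sum_{l<i}\langle\dd_i,\dd_l\rangle\Big|\le\sum_j\sum_{l<i}|d_{ij}||d_{lj}|\le\frac{\Delta-1}2\sum_i\|\dd_i\|^2 .
\]
It follows that $|1-\zeta|\le(\Delta+1)u$, where $u=1-|\zeta|$. So on $W(M)$ we have
\[
|(1-\zeta)^h\zeta^t|\le(\Delta+1)^hu^he^{-ut}\le h!\,((\Delta+1)/t)^h,
\]
and Theorem \ref{cp} applies.
\end{IEEEproof}

\begin{lem}\label{sample}
For integers $B\ge1$ and $T\ge2$ there is a set $\mathcal T$ of at most $C\Delta B\log T$ nonnegative integers, with $C$ absolute, that has the following property. If $L$ is linear, $\|L\|\le1$, and $LM^t\vv=0$ for all $t\in\mathcal T$, then $\|LM^t\vv\|\le6\cdot2^{-B}\|\vv\|$ for all $0\le t<T$.
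\end{lem}
\begin{IEEEproof}
Divide the positive integers into consecutive blocks of the form $\{t,\dots,t+\lfloor t/(2\Delta+2)\rfloor\}$. The first elements of successive blocks grow by a factor of at least $1+1/(2\Delta+2)$, so $O(\Delta\log T)$ blocks start before $T$. Let $\mathcal T$ consist of $0$ and of $t,\dots,t+B-1$ for the first element $t$ of each such block. For $t+\tau$ in that block,
\[
LM^{t+\tau}\vv=\sum_{h=0}^{\tau}\binom\tau h L(M-I)^hM^t\vv .
\]
The terms with $h<B$ vanish by hypothesis. By Lemma \ref{ritt} and $\binom\tau h\le\tau^h/h!$, each remaining term has norm at most $3\cdot2^{-h}\|\vv\|$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{lower}]
Condition on the inputs. Let $L$ apply $P_{o-1}\cdots P_1$ and return the variables $(z_j)_{j\in S_o}$. A turn of the observer applies $P_o$ and adds the values that it writes. By linearity, its reading in cycle $t+1$ is a known linear function of what it wrote earlier, plus
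\[
Z_t=LM^t(\y,0)+N_t+e_t .
\]
Here $e_t$ is its own reading error, and $N_t$ is a linear function of the other agents' errors. By induction on $t$, any estimate is a randomized function of $\y|_{S_o}$ and $Z_0,\dots,Z_{T-1}$.

Take $\mathcal T$ from Lemma \ref{sample} with $B=5b$, and put $D=k(1+|\mathcal T|)=O(q)$. We may assume $\mu_{2D}>0$. Draw $\theta$ uniformly from the sphere of radius $\mu_{2D}^{1/2}$ in $\R^{2D}$, independently of the inputs. Then $f_\theta=\sum_h\theta_h\phi_h$ lies in the unit ball of $\HK$. Write $\mathbf f_\theta=(f_\theta(x_j))_{j\le n}$ and define
\[
U=\{\theta\in\R^{2D}:\ \mathbf f_\theta|_{S_o}=0,\ \ LM^t(\mathbf f_\theta,0)=0\ \text{ for all }t\in\mathcal T\}.
\]
This subspace has dimension at least $D$. Let $\Pi$ project onto it. The reflection $\theta'=\theta-2\Pi\theta$ preserves the law of $\theta$.

Compare $\theta$ and $\theta'$ with the label noise and the $N_t$ held fixed. The labels in $S_o$ agree. Since $\|\mathbf f_\theta-\mathbf f_{\theta'}\|\le2\sqrt n$, Lemma \ref{sample} shows that each coordinate of each $Z_t$ is shifted by at most $12\sqrt n\,2^{-5b}$. There are at most $nT$ coordinates, and each contains an independent uniform error of width $2^{1-b}$. The total variation distance between the two laws of the observations is therefore at most $6n^{3/2}T2^{-4b}\le1/2$. Hence every estimate satisfies
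\[
\E_\theta\|\hat f-f_\theta\|_{L^2}^2+\E_{\theta'}\|\hat f-f_{\theta'}\|_{L^2}^2\ \ge\ \tfrac12\cdot\tfrac12\|\theta-\theta'\|^2=\|\Pi\theta\|^2 .
\]
The mean of the right side is at least $\mu_{2D}/2$. Averaging over $\theta$ and then over the inputs gives risk at least $\mu_{2D}/4$.
\end{IEEEproof}

\subsection{An Ensemble That Attains the Bound}
The upper bound rests on a deterministic statement: each of the observer's examples can deliver about $\Delta b\log T$ prescribed sums of labels. Assume (\ref{range}) and put
\begin{equation}\label{par}
r=\Delta-1,\qquad \nu=\frac{rb}{3000},\qquad J=\Big\lfloor\frac{\nu\log T}4\Big\rfloor,\qquad a_j=T^{-1/4}e^{-j/\nu},\qquad\delta=2^{-b/2}.
\end{equation}
Then $kJ\asymp q$, and $T^{-1/2}\le a_j\le T^{-1/4}\le(\Delta b)^{-2}$ for $1\le j\le J$.

\begin{thm}\label{sums}
Let $(K,P_X)$ be admissible, let the inputs be distinct, and assume (\ref{range}). Fix a set $S_o$ of $k$ examples. For $p\in S_o$ and $1\le j\le J$, let $G_{pj}$ be disjoint, possibly empty sets of other examples, of total size at most $(n-k)/2$. Fix numbers $w_\ell\in(0,1]$. There is an ensemble of degree at most $\Delta$ in which an obedient observer holding $S_o$ can compute all the sums
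\[
Y_{pj}=\sum_{\ell\in G_{pj}}w_\ell y_\ell
\]
with error at most $2^{-b/8}(1+\|\y\|)$ each. This holds for every $\y$ and every realization of the reading errors.
\end{thm}

Write $G_p=\bigcup_jG_{pj}$, and call the members of these sets \emph{sources}. Assign to each source $\ell$ its own unused example $\ell'$. The agents are listed in Table I in the order in which they train. Each leftover example goes to an isolated agent. A source is held by $r+1=\Delta$ agents, and every other example by at most two.

In words, a ring turns a label into a slowly decaying signal whose time scale identifies its group. A link passes a faint copy of the signal to a hub, and the hub adds the copies.

\begin{table}[ht]
\centering
\caption{An Ensemble for Delivering Sums}
\begin{tabular}{|l|l|l|}
\hline
Agents & Examples held & Weight\\ \hline
A \emph{ring} of $r$ agents for each $\ell\in G_{pj}$ & $\{\ell\}$ & $1/a_j-1$\\
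A \emph{link} for each source $\ell$ & $\{\ell,\ell'\}$ & chosen by (\ref{link})\\
A \emph{hub} for each $p\in S_o$ & $\{p\}\cup\{\ell':\ell\in G_p\}$ & $\Lambda=2n^2/\kappa$\\
The observer & $S_o$ & sufficiently small\\ \hline
\end{tabular}
\end{table}

We now choose the remaining weights. For a hub with Gram matrix $H$, put $A=H(H+\Lambda I)^{-1}$. Then $\|\Lambda A-H\|\le n^2/\Lambda=\kappa/2$. Hence the entry $\gamma_\ell=A_{p\ell'}$ lies in $[\kappa^2/(4n^2),1]$.

For a link with weight $\lambda$ and $\sigma=K(x_\ell,x_{\ell'})\in[\kappa,1)$, the matrix in (\ref{dual}) is
\[
R=\frac{\lambda}{(1+\lambda)^2-\sigma^2}\begin{pmatrix}1+\lambda&-\sigma\\-\sigma&1+\lambda\end{pmatrix}.
\]
As $\lambda$ runs over $(0,1]$, the number $-R_{\ell'\ell}$ takes every value in $(0,\kappa/4]$. Since $C_0$ is large, we can choose $\lambda\in(0,1]$ so that
\begin{equation}\label{link}
-R_{\ell'\ell}=\delta w_\ell/\gamma_\ell .
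\end{equation}
Then $\|R\|\le3|R_{\ell'\ell}|/\kappa\le\epsilon$, where $\epsilon=12n^2\delta/\kappa^3\le1/2$. The observer's Gram matrix is invertible, so we can choose its weight to give $\|R_o\|\le\epsilon^2$.

Define the \emph{reference run} by removing all reading errors and skipping all turns of the links and the observer. Let $\bar z_\ell(t)$ be the value of $z_\ell$ in that run at the moment when the link of $\ell$ would train in cycle $t$. Let $\hat z_p(t)$ be the observer's reading of $z_p$ in cycle $t$ of the actual run.

\begin{lem}\label{read}
There are numbers $\beta_p$, independent of $t$, such that for $2\le t\le T$,
\[
\hat z_p(t)=\beta_p+\delta\sum_{\ell\in G_p}w_\ell\bar z_\ell(t)+O\big(n^6T^2\delta^2(1+\|\y\|)\big).
\]
This holds for any positive ring weights, and also if in some cycles a link trains between two agents of its ring.
\end{lem}
\begin{IEEEproof}
A turn with reading error $\mathbf e$ maps $\vv$ to $P_i(\vv+\mathbf e)$. Projections are nonexpansive and $\sum_i|S_i|\le n\Delta$. So the errors change any reading by at most $(n\Delta T+1)\delta^2$. As $\Delta\le T$, it suffices to treat the run without errors, in which $\|\z\|\le\|\y\|$ always.

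By (\ref{dual}), just after a turn of agent $i$,
\begin{equation}\label{after}
\alpha_i=R_i(\z+\alpha_i)|_{S_i}.
\end{equation}
Thus $\|\alpha_i\|\le2\epsilon\|\y\|$ for every link, and $\|\alpha_o\|\le2\epsilon^2\|\y\|$. These agents take at most $nT$ turns in all, and each turn moves $\z$ by at most $4\epsilon\|\y\|$. The other turns act on $\z$ and the other agents' functions by the same projections as in the reference run. Hence $\z$ always lies within $4nT\epsilon\|\y\|$ of its reference value $\bar\z$.

In the reference run no other agent touches a hub's examples, so $\bar z_{\ell'}$ is constant after cycle 1. By (\ref{after}) and (\ref{link}), after the link $i$ of $\ell$ trains in cycle $t\ge2$,
\[
\alpha_{i\ell'}=-(\delta w_\ell/\gamma_\ell)\,\bar z_\ell(t)+\text{constant}+O(nT\epsilon^2\|\y\|).
\]
By (\ref{dual}), the hub then writes $A(\y-\sum_{i\ne\text{hub}}\alpha_i)$, with the vectors restricted to its examples. Take coordinate $p$. The link of $\ell$ contributes $-\gamma_\ell\alpha_{i\ell'}$, and the observer contributes $O(\epsilon^2\|\y\|)$. The total error is $O(n^2T\epsilon^2\|\y\|)=O(n^6T\delta^2\|\y\|)$.
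\end{IEEEproof}

\subsection{Decoding}
Consider an isolated ring of $r\ge2$ agents with weight $1/a-1$, started from $z=1$. Let $g_a(t)$ be the value of $z$ after cycle $t$. In the order of Table I, $\bar z_\ell(t)=y_\ell\,g_{a_j}(t)$ for $\ell\in G_{pj}$. We describe $g_a$ through the map
\[
\psi(\zeta)=\ii\,\frac{1-\zeta}{1+\zeta},
\]
which takes the unit disc onto the upper half-plane.

\begin{lem}\label{ring}
If $ar$ is below a suitable absolute constant, then $g_a(t)=\sum_{h=0}^{r-1}\rho_h\zeta_h^t$ for $t\ge1$, where $\zeta_0=1$ and $|\rho_h|\asymp a/r$. For $1\le h<r$,
\[
\psi(\zeta_h)=a\sin(\pi h/r)\,e^{\ii\pi h/r}\,(1+O(a)),\qquad|\zeta_h|\le1-a/r^2,\qquad|1-\zeta_h|\le2a .
\]
The implied constants are absolute.
\end{lem}
\begin{IEEEproof}
Let $f_i(t)$ be the value written by the $i$th agent in cycle $t$. Then $f_i(t)=(1-a)f_i(t-1)+af_{i-1}(t)$. The boundary conditions are $f_i(0)=0$, $f_0(t)=g_a(t-1)$ and $g_a(0)=1$, and $g_a(t)=f_r(t)$ for $t\ge1$. So $G(\zeta)=\sum_{t\ge0}g_a(t)\zeta^{-t}$ satisfies $G-1=(a\zeta/(\zeta-1+a))^r\zeta^{-1}G$. That is,
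\[
G(\zeta)=\frac{(\zeta-1+a)^r}{Q(\zeta)},\qquad Q(\zeta)=(\zeta-1+a)^r-a^r\zeta^{r-1}.
\]
Under the substitution $\zeta=1-a+au$, the equation $Q(\zeta)=0$ becomes $u^r=(1-a+au)^{r-1}$.

Let $\omega=e^{2\pi\ii/r}$. The map $u\mapsto\omega^h(1-a+au)^{1-1/r}$ sends the closed unit disc into itself, sends $1$ to $\omega^h$, and has Lipschitz constant at most $2a$. Its fixed point $u_h$ therefore satisfies
\[
|u_h-\omega^h|\le2a|u_h-1|\le4a .
\]
These $r$ points are distinct, so $\zeta_h=1-a+au_h$ are all the roots of $Q$, and $\zeta_0=1$. Partial fractions give the expansion, with
\[
\rho_h=\frac{(au_h)^r}{\zeta_hQ'(\zeta_h)}=\frac{au_h}{r(1-a)+au_h}.
\]
For $h\ge1$, the bound on $u_h$ gives $1-\zeta_h=a(1-\omega^h)(1+O(a))$, which yields the formula for $\psi(\zeta_h)$. Finally $\sin(\pi h/r)\ge2/r$, so $1-|\zeta_h|^2=|1+\zeta_h|^2\operatorname{Im}\psi(\zeta_h)\ge2a/r^2$.
\end{IEEEproof}

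The mode $h=1$ lies at an angle of about $\pi/r$ from the boundary of the half-plane. This lets us pack the time scales $r$ times more densely, and it is the source of the factor $\Delta$. Our filter cancels the first modes of the other groups exactly. It only attenuates the modes with $h\ge2$.

\begin{IEEEproof}[Proof of Theorem \ref{sums}]
Fix $p$ and write $Y_j=Y_{pj}$, so that $\sum_j|Y_j|\le\sqrt n\|\y\|$. Let $\zeta_{jh}$ and $\rho_{jh}$ be given by Lemma \ref{ring} with $a=a_j$. By Lemma \ref{read}, for $0\le t\le T-3$ the observer knows
\begin{equation}\label{diff}
V(t)=\frac{\hat z_p(t+3)-\hat z_p(t+2)}{\delta}=\sum_{j=1}^J\sum_{h=1}^{r-1}Y_je_{jh}\zeta_{jh}^t+O\big(n^6T^2\delta(1+\|\y\|)\big),
\end{equation}
where $e_{jh}=\rho_{jh}\zeta_{jh}^2(\zeta_{jh}-1)$. Since $a_j\ge T^{-1/2}$ and $r\le T^{1/8}$, Lemma \ref{ring} gives
\begin{equation}\label{sizes}
cT^{-2}\le|e_{jh}|\le1,\qquad|\zeta_{jh}|\le1-T^{-3/4}.
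\end{equation}

Put $\psi_j=\psi(\zeta_{j1})$. To recover $Y_j$, define on the unit disc
\begin{equation}\label{filter}
F(\zeta)=\exp\Big(\ii\,\frac{rb\log2}{4\pi}\log\psi(\zeta)\Big)\prod_{l\ne j}\frac{\psi(\zeta)-\psi_l}{\psi(\zeta)-\overline{\psi_l}},
\end{equation}
using the principal logarithm. The exponential has modulus $2^{-rb\arg\psi(\zeta)/(4\pi)}\le1$, and each other factor has modulus at most one. So $F$ is analytic and bounded by one, and its Taylor coefficients $F_t$ satisfy $|F_t|\le1$. Clearly $F(\zeta_{l1})=0$ for $l\ne j$. For $h\ge2$, Lemma \ref{ring} gives $\arg\psi(\zeta_{lh})\ge1.9\pi/r$, so
\begin{equation}\label{small}
|F(\zeta_{lh})|\le2^{-0.475b}\qquad(1\le l\le J,\ h\ge2).
\end{equation}

We next bound $|F(\zeta_{j1})|$ from below. Every $\psi_l$ has argument at most $\vartheta=1.1\pi/r$. In particular, the exponential in (\ref{filter}) has modulus at least $2^{-0.275b}$ at $\zeta_{j1}$. For $l\ne j$, put $L_l=\big|\log|\psi_j/\psi_l|\big|$. Then $L_l\ge|j-l|/\nu-O(T^{-1/4})\ge|j-l|/(2\nu)$. Consequently
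\[
\Big|\frac{\psi_j-\overline{\psi_l}}{\psi_j-\psi_l}\Big|^2=1+\frac{4\operatorname{Im}\psi_j\operatorname{Im}\psi_l}{|\psi_j-\psi_l|^2}
\le1+\frac{\vartheta^2}{\sinh^2(L_l/2)}\le1+\Big(\frac{4\vartheta\nu}{j-l}\Big)^2 .
\]
Each value of $|j-l|$ occurs at most twice, and $\prod_{h\ge1}(1+x^2/h^2)=\sinh(\pi x)/(\pi x)\le e^{\pi x}$. So the product in (\ref{filter}) has modulus at least $e^{-4\pi\vartheta\nu}=e^{-4.4\pi^2b/3000}\ge2^{-0.025b}$ at $\zeta_{j1}$. Hence
\begin{equation}\label{large}
|F(\zeta_{j1})|\ge2^{-0.3b}.
\end{equation}

The observer outputs the real part of $\sum_{t=0}^{T-3}F_tV(t)\big/\big(e_{j1}F(\zeta_{j1})\big)$. By (\ref{sizes}) and $T^{1/4}\ge b^2$, truncating the Taylor series of $F$ at any $\zeta_{lh}$ with $h\ge1$ costs $O(Te^{-T^{1/4}})=O(T2^{-b})$. So (\ref{diff}) and (\ref{small}) give
\[
\sum_{t=0}^{T-3}F_tV(t)=Y_je_{j1}F(\zeta_{j1})+O\big(n^6T^32^{-0.475b}(1+\|\y\|)\big).
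\]
By (\ref{sizes}) and (\ref{large}), the error in $Y_j$ is $O(n^6T^52^{-0.175b}(1+\|\y\|))$. This is at most $2^{-b/8}(1+\|\y\|)$ when $C_0$ is large.
\end{IEEEproof}

\subsection{From Sums to Estimates}
It remains to choose sums from which $f$ can be estimated.

\begin{lem}\label{series}
Let $(K,P_X)$ be admissible, $n\ge4k$ and $b\ge C_0\log n$. Suppose that the conclusion of Theorem \ref{sums} holds for some $J$. Let $\varphi_1,\dots,\varphi_D$ be orthonormal in $L^2(P_X)$, with $2D\le kJ$. Suppose that they fall into $\chi$ classes, and that at most one function of each class is nonzero at any point. Then an obedient observer can attain risk at most
\[
\sup_{\|f\|_{\HK}\le1}\operatorname{dist}_{L^2}^2\big(f,\operatorname{span}\{\varphi_h\}\big)+C\chi D/n .
\]
\end{lem}
\begin{IEEEproof}
The inputs are almost surely distinct. Reserve $N=\lfloor(n-k)/2\rfloor\ge n/4$ fixed examples outside $S_o$. If $\chi>N$, the zero estimate suffices. Otherwise give each class its own block of $N'=\lfloor N/\chi\rfloor\ge n/(8\chi)$ of these examples. With sums over the block of the class of $\varphi_h$, put
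\[
\hat\theta_h=\frac1{N'}\sum_\ell\varphi_h(x_\ell)y_\ell,\qquad W_h=\frac1{N'}\sum_\ell|\varphi_h(x_\ell)| .
\]
Then $\hat\theta_h$ is unbiased for $\langle f,\varphi_h\rangle_{L^2}$ and has variance at most $2/N'$. Also $\E W_h^2\le1$.

For each $h$, form two groups from the examples of the block at which $\varphi_h$ is positive and negative, respectively. Give them the weights $w_\ell=|\varphi_h(x_\ell)|/(N'W_h)$. These $2D$ groups are disjoint, and $\hat\theta_h$ is $W_h$ times the difference of two group sums. So the observer obtains $\hat\theta_h$ with error at most $2W_h2^{-b/8}(1+\|\y\|)$. Given the inputs, $\E\|\y\|^2\le2n$, so this error has mean square $O(n2^{-b/4})=O(1/n)$. The series with the decoded coefficients has the stated risk.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{upper}]
For the first claim, apply Theorem \ref{sums} and Lemma \ref{series} to the first $D=\lfloor kJ/2\rfloor\asymp q$ eigenfunctions, with $\chi=D$.

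For a Mat\'ern kernel, take an orthonormal basis of the polynomials of degree less than $s$ on each of $L^d$ equal disjoint cubes. Then $\chi$ is the dimension of this polynomial space, which is a constant, and $D=\chi L^d$. The risk is $O(D^{-2s/d}+D/n)$. Choose $L$ so that $2D\le kJ$ and $D\asymp\min\{q,n^{d/(2s+d)}\}$. This proves the upper bound. The lower bound follows from Theorem \ref{lower} and the centralized lower bound of Section II-A.
\end{IEEEproof}

\subsection{Varying the Order}
Reference \cite{PKP06} notes that the order of the turns does not matter for convergence. It matters greatly for the content of the messages.

\begin{thm}\label{order}
Let each agent still train once per cycle, but allow a prescribed order that changes between cycles. If $\Delta=3$, $T\ge3$, $n\ge4k$ and $b\ge C_0\log(nT)$, then the conclusion of Theorem \ref{sums} holds with $J=T-2$. For a Mat\'ern kernel, an obedient observer then attains risk $O(n^{-2s/(2s+d)})$ as soon as $kT\ge Cn^{d/(2s+d)}$.
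\end{thm}
\begin{IEEEproof}
Use Table I with $r=2$, and replace every $a_j$ by $a=2^{-b/5}$. In cycle $j+2$, let the links of $G_{pj}$ train between the two agents of their rings. Otherwise keep the order of the table. By (\ref{two}), for $\ell\in G_{pj}$,
\[
\bar z_\ell(t)=y_\ell\big(a\,\mathbf 1\{t=j+2\}+O(a^2T)\big).
\]
Lemma \ref{read} now gives
\[
\frac{\hat z_p(j+2)-\hat z_p(2)}{a\delta}=Y_{pj}+O\big(n^6T^2(a+\delta/a)(1+\|\y\|)\big).
\]
The error is at most $2^{-b/8}(1+\|\y\|)$ for large $C_0$. The risk bound follows from Lemma \ref{series} as before.
\end{IEEEproof}

For example, take $k=1$, $\Delta=3$, $T=n$ and $b=\lceil2C_0\log n\rceil$. Under a fixed order, the optimal Mat\'ern risk is of order $(\log n)^{-4s/d}$. Under a varying order, it is of the same order as the centralized risk.

\section{Discussion}
Theorem \ref{lower} applies to every ensemble, including the public databases and sensor networks of \cite{PKP06}. The ensemble that attains it is built for the purpose. It serves one observer, its hubs may be large, and its weights depend on the inputs. We do not claim that a typical ensemble reveals as much. We also have no matching construction for $\Delta=2$, and we have not optimized the exponent $8$ in (\ref{range}). The upper bounds tolerate arbitrary errors of size $2^{-b}$, whereas the lower bound uses the randomness of the observer's errors.

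Privacy is one of the motivations for exchanging predictions in place of data, and the results bear on it in both directions. Under a fixed order, a single agent learns few directions of the label vector, however it behaves. Those directions may nevertheless be individual labels, as the choice of one-element groups in Theorem \ref{sums} shows. By Theorem \ref{order}, even the limit on their number can be lost when the order varies. It would be interesting to know how much is revealed by the random orders that a multiple-access protocol would produce.

\begin{thebibliography}{99}
\bibitem{AK} A. Afonin and S. P. Karimireddy, ``Towards model agnostic federated learning using knowledge distillation,'' \emph{ICLR}, 2022. arXiv:2110.15210.
\bibitem{BS} C. Badea and D. Seifert, ``Ritt operators and convergence in the method of alternating projections,'' \emph{J. Approx. Theory}, vol. 205, 2016. arXiv:1510.04560.
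\bibitem{query} D. Barzilai et al., ``Querying kernel methods suffices for reconstructing their training data,'' arXiv:2505.19019, 2025.
\bibitem{BT} B. Beckermann and A. Townsend, ``On the singular values of matrices with displacement structure,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 38, 2017.
\bibitem{CP} M. Crouzeix and C. Palencia, ``The numerical range is a $(1+\sqrt2)$-spectral set,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 38, 2017.
\bibitem{DD} B. Delyon and F. Delyon, ``Generalization of von Neumann's spectral sets and integral representation of operators,'' \emph{Bull. Soc. Math. France}, vol. 127, 1999.
\bibitem{DS} T. Dupont and R. Scott, ``Polynomial approximation of functions in Sobolev spaces,'' \emph{Math. Comp.}, vol. 34, 1980.
\bibitem{ECB} A. El Mrini, E. Cyffers, and A. Bellet, ``Privacy attacks in decentralized learning,'' \emph{ICML}, 2024. arXiv:2402.10001.
\bibitem{Garnett} J. B. Garnett, \emph{Bounded Analytic Functions}. Academic Press, 1981.
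\bibitem{OSPP} N. Ostrowsky, D. Sornette, P. Parker, and E. R. Pike, ``Exponential sampling method for light scattering polydispersity analysis,'' \emph{Optica Acta}, vol. 28, 1981.
\bibitem{PHH} S. Park, K. Hong, and G. Hwang, ``A kernel perspective on distillation-based collaborative learning,'' \emph{NeurIPS}, 2024. arXiv:2410.17592.
\bibitem{Penzl} T. Penzl, ``Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case,'' \emph{Systems Control Lett.}, vol. 40, 2000.
\bibitem{PKP05} J. B. Predd, S. R. Kulkarni, and H. V. Poor, ``Regression in sensor networks: training distributively with alternating projections,'' arXiv:cs/0507039, 2005.
\bibitem{PKP06} J. B. Predd, S. R. Kulkarni, and H. V. Poor, ``Distributed kernel regression: an algorithm for training collaboratively,'' arXiv:cs/0601089, 2006.
\bibitem{PKP09} J. B. Predd, S. R. Kulkarni, and H. V. Poor, ``A collaborative training algorithm for distributed learning,'' \emph{IEEE Trans. Inform. Theory}, vol. 55, pp. 1856--1871, 2009.
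\bibitem{leak} ``Privacy leakage before exact recovery: spatiotemporal mutual information bounds for decentralized federated learning,'' arXiv:2612.45970.
\bibitem{SHS} I. Steinwart, D. Hush, and C. Scovel, ``An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels,'' \emph{IEEE Trans. Inform. Theory}, vol. 52, 2006.
\bibitem{SY} R. Sun and Y. Ye, ``Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version,'' \emph{Math. Program.}, vol. 185, 2021.
\bibitem{SH} S. Sundaram and C. N. Hadjicostis, ``Distributed function calculation and consensus using linear iterative strategies,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 26, 2008.
\bibitem{Wendland} H. Wendland, \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\bibitem{YB} Y. Yang and A. Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol. 27, 1999.
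\end{thebibliography}
\end{document}
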